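# Probabilities of Causation in Case–Control Studies with Proxies of a General Confounder: Identification Criterion, Sharp Bounds, and Recall Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probabilities of necessity (PN), of sufficiency (PS), and of necessity and sufficiency (PNS) measure how far an outcome can be attributed to an exposure. Shingaki et al. [2026] identified PN and PS from case–control data with two proxy covariates and without monotonicity. However, their theorem assumes that the unobserved confounder can be replaced by the four potential outcome types. This paper allows a general confounder, general proxies, and any finite number of exposure and outcome levels. Under a relevance condition on the proxies, which the earlier conditions imply, we provide (i) an observable criterion that is sufficient for identification and, under positivity, necessary, and (ii) sharp bounds whether or not the criterion holds. Two further results concern a binary exposure and outcome for which the criterion holds in every exposure–outcome cell. First, suppose that one proxy is an instrumental variable and that the exposure has no effect on some subjects. Then the prevalence and PNS are identified unless the instrument is independent of the outcome and the other proxy jointly. Second, under stronger relevance, positivity, and non-degeneracy conditions, PN and PS remain identified when exposure and outcome are misrecorded at unknown rates that depend only on their true values. This includes recall bias. For finite proxies and correct records, we give an asymptotically normal plug-in estimator.

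## 1 INTRODUCTION

A case–control study samples subjects according to their outcome and then ascertains their exposure. The design is economical, but it does not reveal the prevalence of the outcome. It is also open to unmeasured confounding, and cases may remember their exposure differently from controls. These difficulties are serious for probabilities of causation, which even a randomized experiment does not determine [Pearl, 2009].

Tian and Pearl [2000] and Kuroki and Cai [2011] bounded these probabilities and identified them under monotonicity, using population distributions or causal risks. Shingaki and Kuroki [2021, 2023] replaced monotonicity with information from proxy covariates. Under unconfoundedness, Koch and Imai [2026] characterized the support restrictions that identify the joint distribution of potential outcomes. For case–control data, Sui et al. [2026] identified PN under measured confounding, monotonicity, and a known prevalence. Li et al. [2022] used proxies under outcome-dependent sampling to identify odds ratios.

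The closest work is that of Shingaki et al. [2026]. Their Theorem 1 identifies PN and PS from a binary proxy $Z$ and a ternary proxy $W$, with neither monotonicity nor the prevalence. Their Theorem 2 also recovers the prevalence when $Z$ is an instrumental variable (IV). However, both theorems assume that $W$ is independent of the exposure and $Z$ given only the four-valued potential outcome type. This can fail as soon as subjects of the same type differ in a factor that affects both proxies. In Section 5, one additional latent state makes their formula return $0.81$ when PN is $0.60$, although all their invertibility conditions hold.

This paper removes that assumption and keeps only a relevance condition, which is a weak form of completeness. The results are as follows.

1. Theorem 1 gives an identification criterion for any mean of the potential outcomes given the observed exposure and outcome. The criterion is necessary under positivity. For binary exposure and outcome and finite proxies, it says that three observable affine subspaces have no common point. Theorem 1 of Shingaki et al. [2026] is a special case.
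2. Theorem 2 gives sharp bounds under the same relevance condition.
3. Theorem 3 recovers the prevalence from an IV in the binary case, when the criterion holds in all cells and some subjects are unaffected by the exposure. Under the first four conditions of Shingaki et al. [2026], it replaces their fifth with a weaker condition that is necessary and sufficient.
4. Theorem 4 identifies PN and PS under unknown differential misclassification, without validation data. It requires the criterion in all cells, positivity, stronger relevance, and non-degenerate errors.

The proofs are given in the Supplementary Material.

## 2 PRELIMINARIES

The exposure $X$ and the outcome $Y$ take finitely many values. All other variables take values in standard Borel spaces. Let $Y_x$ be the potential outcome under $X=x$. The *type* of a subject is the function $T:x\mapsto Y_x$, and consistency means that $Y=T(X)$.

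We call $C=(X,Y)$ the subject's *cell*. The types compatible with a cell $c=(x,y)$ form the set $\mathcal T_c=\{t:t(x)=y\}$. Our targets are

$$\theta_c(\varphi)=E[\varphi(T)\mid C=c],$$

where $\varphi$ is a real function of the type.

In the *binary case*, $X\in\{x_0,x_1\}$ and $Y\in\{y_0,y_1\}$, and we write $ij$ for the cell $(x_i,y_j)$. There are four types:

| Type | $(Y_{x_1},Y_{x_0})$ | Compatible cells |
|---|---|---|
| $u_1$ (doomed) | $(y_1,y_1)$ | 11, 01 |
| $u_2$ (causative) | $(y_1,y_0)$ | 11, 00 |
| $u_3$ (preventive) | $(y_0,y_1)$ | 10, 01 |
| $u_4$ (immune) | $(y_0,y_0)$ | 10, 00 |

The probabilities of causation [Pearl, 2009] are

$$\mathrm{PN}=p(u_2\mid x_1,y_1),\qquad \mathrm{PS}=p(u_2\mid x_0,y_0),\qquad \mathrm{PNS}=p(u_2).$$

A model is *compatible* if it satisfies the conditions in force and reproduces the available distributions. A quantity is *identifiable* if all compatible models give it the same value. Bounds are *sharp* if they are the infimum and supremum of the quantity over these models.

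## 3 IDENTIFICATION

### 3.1 TWO PROXY COVARIATES

We start from the same structural equations as Shingaki et al. [2026]:

$$Y=g_y(X,\boldsymbol U,\epsilon_y),\quad X=g_x(\boldsymbol U,Z,\epsilon_x),\quad Z=g_z(\boldsymbol U,\epsilon_z),\quad W=g_w(\boldsymbol U,\epsilon_w).\tag{1}$$

The confounder $\boldsymbol U$ and the four disturbances are mutually independent. We put $U=(\boldsymbol U,\epsilon_y)$, so that (1) implies Condition 2 below. The additional assumption of Shingaki et al. [2026] is that Condition 2 holds with $U=T$. We do not make it.

The *null space* of a cell $c$ is

$$\mathcal H_c=\{h:\ E|h(W)|<\infty,\ \ E[h(W)\mid Z,C=c]=0\text{ a.s.}\}.$$

A function is integrable in the population exactly when it is integrable in every cell. Hence the null spaces are determined by case–control data.

**Condition 1** *Every cell has positive probability, and the distribution of $(X,Z,W)$ given $Y=y$ is available for every $y$.*

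**Condition 2** *The type $T$ is a function of $U$, and $W$ is independent of $(X,Z)$ given $U$.*

**Condition 3 (relevance)** *For every cell $c=(x,y)$ and every $h\in\mathcal H_c$, we have $E[h(W)\mid U]=0$ a.s. on $\{Y_x=y\}$.*

Condition 3 follows from *overlap*, meaning $p(x\mid U)>0$ a.s. for all $x$, together with completeness of $Z$ for $\boldsymbol U$ in each cell. Completeness means that, for integrable $g$, the equation $E[g(\boldsymbol U)\mid Z,c]=0$ forces $g(\boldsymbol U)=0$ in cell $c$. Applying this to $g=E[h(W)\mid\boldsymbol U]$ gives the conclusion on $\{X=x,Y_x=y\}$, and overlap extends it to $\{Y_x=y\}$. This use of completeness comes from Miao et al. [2018].

Some such condition is unavoidable. Any distribution of $(T,X,Z,W)$ satisfies Condition 2 with $U=(T,X,Z)$, so Conditions 1 and 2 alone leave PN free in $[0,1]$.

In this subsection, compatibility refers to Conditions 1–3. The next condition concerns only the true model and is used for converse statements.

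**Condition 4 (positivity)** *Overlap holds, and $p(t\mid Z,c)>0$ a.s. for all $c$ and $t\in\mathcal T_c$. Moreover, $p(dw\mid U)\ge\kappa(U)\,p(dw)$ a.s. for some measurable $\kappa$ with values in $(0,1]$.*

For finite $W$, the last requirement is $p(w\mid U)>0$.

For a type $t$, let

$$\mathcal K_t=\sum_x\mathcal H_{(x,t(x))}.$$

An *allocation* for the cell $c$ is a family of measurable functions $\alpha_t(z,w)\ge0$, $t\in\mathcal T_c$, that sum to one and satisfy

$$E[\alpha_t(Z,W)h(W)\mid Z,c]=0\qquad\text{for all }t\in\mathcal T_c,\ h\in\mathcal K_t.\tag{2}$$

We first describe all compatible distributions. We then show that imposing overlap excludes very few of them.

**Lemma 1** *Under Conditions 1–3, the compatible distributions of $(T,X,Z,W)$ are exactly those obtained as follows: choose any positive distribution of $Y$, choose any allocation in each cell, and set $p(t\mid z,w,c)=\alpha_t(z,w)$.*

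**Lemma 2** *Suppose that the true model satisfies Conditions 1–4, and let $P$ be its distribution of $(T,X,Z,W)$. Let $P'$ be a compatible distribution with the same distribution of $Y$. Then, for $0<\eta\le1$, the mixture $\eta P+(1-\eta)P'$ arises from a compatible model with overlap.*

The identification criterion is expressed through the observable number

$$\delta_c(\varphi)=\inf_{f,\,(h_t)}\ \sum_{t\in\mathcal T_c}E\big[\,|f(W)-\varphi(t)-h_t(W)|\ \big|\ c\,\big],\tag{3}$$

where $f$ is integrable and $h_t\in\mathcal K_t$.

**Theorem 1** *Assume Conditions 1–3.*

*(a) If $\delta_c(\varphi)=0$, then $\theta_c(\varphi)$ is identifiable. It equals $\lim_n E[f_n(W)\mid c]$ along any minimizing sequence in (3).*

*(b) If $\delta_c(\varphi)>0$ and the true model satisfies Condition 4, then $\theta_c(\varphi)$ is not identifiable, even among models with overlap.*

The criterion takes a simple form in the binary case. Let $x'$ be the exposure level other than $x$. We call the cell $c=(x,y)$ *separated* if the constant function $1$ lies in the closure of

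$$\mathcal H_c+\mathcal H_{(x',y_0)}+\mathcal H_{(x',y_1)}$$

in $L^1(p(dw\mid c))$. When $Z$ and $W$ are finite, let $L_c$ be the affine hull of the vectors $(p(w\mid z,c))_w$ over the values $z$ with $p(z\mid c)>0$.

**Corollary 1** *Assume Conditions 1–3 in the binary case. Then $p(Y_{x'}\ne y\mid x,y)$ is identifiable if the cell $(x,y)$ is separated. Under Condition 4, it is identifiable only if that cell is separated. In particular, for $h^n_c\in\mathcal H_c$,*

$$h^n_{11}+h^n_{01}+h^n_{00}\to1\ \text{ in }L^1(p(dw\mid x_1,y_1))\quad\Longrightarrow\quad \mathrm{PN}=\lim_n E[h^n_{01}(W)\mid x_1,y_1],\tag{4}$$

$$h^n_{00}+h^n_{10}+h^n_{11}\to1\ \text{ in }L^1(p(dw\mid x_0,y_0))\quad\Longrightarrow\quad \mathrm{PS}=\lim_n E[h^n_{10}(W)\mid x_0,y_0].\tag{5}$$

*If $Z$ and $W$ are finite, no limit is needed, and cell 11 is separated if and only if*

$$L_{11}\cap L_{01}\cap L_{00}=\emptyset.\tag{6}$$

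*The analogous statement holds for each of the other cells.*

Corollary 1 contains Theorem 1 of Shingaki et al. [2026]. In their model $U=T$; write $v_j=(p(w\mid u_j))_w$. Their Condition 3 gives every matrix $(p(z,w\mid c))$ rank two. Thus $L_c$ is the line through the two distinct vectors $v_j$ of the cell, and our Condition 3 follows. Their Condition 4 says that lines belonging to different exposure levels are not parallel. Hence

$$L_{11}\cap L_{01}=\{v_1\},\qquad L_{11}\cap L_{00}=\{v_2\},$$

which gives (6). The other cells are handled in the same way. Their argument amounts to locating a type by intersecting two lines, and it is the starting point of ours. Formula (4), however, does not require the latent distributions of $W$ to be recovered.

The confounder may also be continuous. For example, let $W$ be an integrable random vector with

$$E[W\mid U]=m_T+\Lambda S,$$

where $S$ is a latent vector that may affect $X$ and $Z$ in any way. The vectors $m_t$ and the matrix $\Lambda$ are unknown. Suppose that no three of the $m_t$ are collinear modulo the column space of $\Lambda$. Among affine functions that are constant along this column space, choose $h_{00}$ to be $0$ at $m_{u_2},m_{u_4}$ and $1$ at $m_{u_1}$. Choose $h_{01}$ to be $0$ at $m_{u_1},m_{u_3}$ and $1$ at $m_{u_2}$. Then $h_{00}\in\mathcal H_{00}$, $h_{01}\in\mathcal H_{01}$, and $1-h_{00}-h_{01}\in\mathcal H_{11}$. Under Conditions 1–3, PN is therefore identifiable.

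For a finite confounder, the criterion for PN remains necessary even if completeness is imposed and the number of states of each type is known.

**Proposition 1** *In the binary case, let $U,Z,W$ be finite. Let $U$ have $d_j\ge1$ states of type $u_j$, and let $W$ have $m$ values. Assume Conditions 1 and 2, and assume that all $p(u,x,z)$ and $p(w\mid u)$ are positive. In each cell $(x,y)$, assume that the vectors $(p(u,x,z))_z$ of the states with $Y_x=y$ are linearly independent. Then Conditions 3 and 4 hold, and:*

*(a) If (6) fails, another model with all these properties and the same $d_1,\dots,d_4$ has the same distribution of $(X,Y,Z,W)$ and a different PN.*

*(b) For Lebesgue-almost every choice of the vectors $(p(w\mid u))_w$, (6) holds if and only if $m\ge d_1+d_2+\max(d_3,d_4)$.*

When the criterion fails, the proxies can still be informative. Let $\mathcal G_t$ consist of the finite sums $\sum_k a_k(Z)h_k(W)$ with $a_k$ bounded and $h_k\in\mathcal K_t$. Define

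$$B_c(\varphi)=\inf_{g_t\in\mathcal G_t}E\Big[\max_{t\in\mathcal T_c}\{\varphi(t)+g_t(Z,W)\}\ \Big|\ c\Big].\tag{7}$$

**Theorem 2** *Under Conditions 1–3, the compatible values of $\theta_c(\varphi)$ form exactly the interval $[-B_c(-\varphi),\,B_c(\varphi)]$. If the true model satisfies Condition 4, every interior point is attained by a model with overlap.*

For finite proxies, the endpoints are the values of linear programs with constraints (2). Linear programming over potential outcome types goes back to Balke and Pearl [1997] and Tian and Pearl [2000]; the proxies supply the constraints used here.

Theorem 2 also gives sharp bounds on PNS, since

$$\mathrm{PNS}=p(y_1)\,p(x_1\mid y_1)\,\mathrm{PN}+p(y_0)\,p(x_0\mid y_0)\,\mathrm{PS}.$$

By Lemma 1, PN, PS, and $p(y_1)\in(0,1)$ vary independently. The sharp lower bound is thus the smaller of $p(x_1\mid y_1)\mathrm{PN}$ and $p(x_0\mid y_0)\mathrm{PS}$ at their lower endpoints. The sharp upper bound is the larger of the two at their upper endpoints.

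### 3.2 ONE PROXY COVARIATE AND ONE INSTRUMENTAL VARIABLE

By Lemma 1, two proxies carry no information about the prevalence. We now add the following condition.

**Condition 5** *$Z$ is independent of $U$.*

Evans and Didelez [2015] showed that independence constraints can undo outcome-dependent selection. Shingaki et al. [2026] use the independence of $Z$ and $W$, which gives quadratic equations for $p(y_1)$. We use one more fact. All doomed subjects are cases and all immune subjects are controls, so sampling does not distort $Z$ within either type. This reveals the population distribution of $Z$ and makes the equations linear.

**Theorem 3** *In the binary case, assume Conditions 1–3 and 5. Suppose that all four cells are separated and that $p(u_1)+p(u_4)>0$. Then the population distribution of $Z$ is identifiable. Consequently, for measurable sets $A$ and $A'$, so are*

$$D_j=p(Z\in A,W\in A'\mid y_j)-p(Z\in A)\,p(W\in A'\mid y_j),\qquad j=0,1.$$

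*(a) If $Z$ is not independent of $(Y,W)$, some $A,A'$ give $D_0\ne D_1$, and for any such pair*

$$p(y_1)=\frac{D_0}{D_0-D_1}.\tag{8}$$

*The probabilities $p(u_1),\dots,p(u_4)$, including PNS, are then identifiable.*

*(b) Suppose that $Z$ is independent of $(Y,W)$ and that the sum of the four null spaces is dense in $L^1(p(dw))$. Then every prevalence in $(0,1)$ is compatible, and $(p(u_1),\dots,p(u_4))$ is not identifiable.*

Under Conditions 1–4 of Shingaki et al. [2026], we have $p(u_1)>0$. Also, the planes spanned by $L_{11}$, $L_{01}$, and $L_{00}$ meet only at zero, so the density requirement in (b) holds. In their IV model, the joint distribution of the potential outcomes is therefore identifiable if and only if $Z$ is not independent of $(Y,W)$.

Their Condition 5 is strictly stronger, because its ratio is $0/0$ whenever $Z$ is independent of $Y$. For instance, let $p(u_2)=p(u_3)$, and let the instrument raise the probability of exposure by the same positive amount in these two types. Then $Z$ is independent of $Y$. It is not independent of $(Y,W)$, since $v_2\ne v_3$, so (8) applies.

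### 3.3 RECALL BIAS AND OUTCOME MISCLASSIFICATION

We now suppose, in the binary case, that only a recorded cell $C^*=(X^*,Y^*)$ is observed. The four cells are partitioned into known *blocks*, and $C^*$ always lies in the block of $C$. For recall bias, the two blocks are the cases and the controls. If the outcome can be misrecorded as well, there is a single block. Null spaces and separation continue to refer to the true cells.

**Condition 6** *All true and recorded cells have positive probability, and the distribution of $(X^*,Z,W)$ given $Y^*$ is available. The record $C^*$ is independent of $(Z,W)$ given $C$. In each block, the unknown matrix $(p(C=c\mid C^*=c'))$ is invertible, and*

$$p(C=c\mid C^*=c)>p(C=c\mid C^*=c')\qquad\text{for }c'\ne c.\tag{9}$$

**Condition 7** *For every block $J$, all constants $\lambda_c$, and every integrable $h$, the equation $E[\lambda_Ch(W)\mid Z,C\in J]=0$ implies that $h\in\mathcal H_c$ for each $c\in J$ with $\lambda_c\ne0$.*

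For recall bias, invertibility and (9) say only that sensitivity plus specificity exceeds one, both among cases and among controls. The four error rates are otherwise unrestricted. Condition 7 follows from completeness of $Z$ for $(C,\boldsymbol U)$ in each block. For finite proxies, it holds if the column spaces of the matrices $(p(z,w\mid c))$, $c\in J$, form a direct sum.

**Theorem 4** *Consider the binary models that satisfy Conditions 2, 3, 6, and 7, have all four cells separated, and have $p(t,x)>0$ for all $t$ and $x$. Within this class, the distribution of $(Z,W)$ in each true cell and the probabilities $p(C=c\mid C^*=c')$ are identifiable. Hence PN and PS are identifiable by (4) and (5).*

*If $Y^*=Y$, then $p(x\mid y)$ and the error rates are also identifiable. Under Condition 5 as well, Theorem 3(a) then applies.*

The recovery is constructive. Among all affine combinations of the recorded distributions in a block, the true distributions are those whose null spaces are maximal under inclusion. The principle that mixing raises rank, and so can be undone, is familiar from block-term tensor decompositions [De Lathauwer, 2011]. The causal structure is what shows that none of our four null spaces contains another.

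For comparison, Hu [2008] identifies models with nondifferential misclassification by an eigendecomposition. Bong et al. [2023] bound treatment effects under recall bias, given limits on the error rates.

In the four-type model of Shingaki et al. [2026], the hypotheses on the proxies hold if no three $v_j$ are collinear and the vectors $(p(t,x,z))_z$ in each block are linearly independent. Thus, for almost all parameter values, a ternary $W$ and a four-valued $Z$ meet these hypotheses under recall bias. An eight-valued $Z$ does so when the outcome is misrecorded too.

## 4 ESTIMATION

Consider the binary case with finite proxies and correct records. Suppose that $N$ cases and $N$ controls are sampled independently. We estimate PN in two steps; PS is treated in the same way.

### 4.1 ESTIMATING THE NULL SPACES

Let $M_c=(p(z,w\mid c))$, with rows indexed by $z$. Let $\Pi_c$ be the orthogonal projector onto $\mathcal H_c=\ker M_c$. From the sample version $\widehat M_c$, take the right singular vectors whose singular values exceed $N^{-1/4}$. Let $\widehat\Pi_c$ be the projector onto their orthogonal complement.

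### 4.2 ESTIMATING PN

The matrix $Q=\Pi_{11}+\Pi_{01}+\Pi_{00}$ has range $\mathcal H_{11}+\mathcal H_{01}+\mathcal H_{00}$. Hence (6) is equivalent to $QQ^{+}\mathbf 1=\mathbf 1$, where $Q^+$ is the Moore–Penrose inverse. In that case the vectors $h_c=\Pi_cQ^+\mathbf 1$ sum to $\mathbf 1$. With $\mu=(p(w\mid x_1,y_1))_w$, formula (4) becomes

$$\mathrm{PN}=\mu^\top\Pi_{01}Q^+\mathbf 1.\tag{10}$$

Define $\widehat{\mathrm{PN}}$ by inserting the sample versions in (10), inverting only those eigenvalues of $\widehat Q$ that exceed $N^{-1/4}$. The number of latent states need not be specified.

**Proposition 2** *In this setting, under Conditions 1–3 and (6), $\sqrt N(\widehat{\mathrm{PN}}-\mathrm{PN})$ converges in distribution to a centered, possibly degenerate, normal distribution.*

## 5 NUMERICAL EXAMPLES

Both examples are exact population calculations.

**A fifth latent state.** Let $U$ have five equally likely states, as in Table 1. The hypotheses of Proposition 1 hold, and $\mathrm{PN}=6/(4+6)=0.6$.

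Table 1: Parameters of the first example, multiplied by 10.

| Type of the state | $p(w\mid u)$ | $p(z,x_1\mid u)$ | $p(z,x_0\mid u)$ |
|---|---|---|---|
| doomed | (4, 1, 2, 3) | (2, 1, 1) | (4, 1, 1) |
| causative | (1, 3, 4, 2) | (1, 4, 1) | (1, 2, 1) |
| preventive | (3, 3, 3, 1) | (1, 2, 1) | (1, 1, 4) |
| immune | (2, 2, 2, 4) | (2, 1, 1) | (4, 1, 1) |
| immune | (3, 4, 2, 1) | (1, 1, 4) | (1, 1, 2) |

The vectors

$$h_{11}=(1,3,-2,-1),\qquad h_{01}=(-3,1,1,3),\qquad h_{00}=(3,-3,2,-1)$$

lie in their respective null spaces and sum to $\mathbf 1$. Since $\mu=(0.22,0.22,0.32,0.24)$, formula (4) gives $\mu^\top h_{01}=0.6$.

To obtain the data format of Shingaki et al. [2026], merge the first two values of $Z$ and the last two values of $W$. Their coefficients $a_{xy}$ in cells 11, 01, 10, and 00 are $-3/2$, $-1/2$, $1/3$, and $7/11$, and their Conditions 1, 3, and 4 hold. Their Condition 2 fails, and their formula returns $141/175\approx0.806$.

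This example also has no outcome bridge function for $Y_{x_0}$, that is, no $f$ with $E[f(W)\mid U]=1\{Y_{x_0}=y_1\}$. Such an $f$ would be a multiple of $h_{00}$. But $h_{00}$ has mean $1$ in the doomed state and mean $1/2$ in the preventive state.

**A partly random outcome.** Let $\boldsymbol U$ have three states, in which $W$ has the distributions

$$b_1=(0.8,0.1,0.1),\qquad b_2=(0.1,0.8,0.1),\qquad b_3=(0.1,0.1,0.8).$$

The first state is doomed and the second is causative. In the third, $\epsilon_y$ decides the two potential outcomes by independent fair coin tosses. Assume overlap, and let the three distributions of $Z$ be linearly independent at each exposure level. Suppose that the states make up $0.3$, $0.6$, and $0.1$ of the exposed cases, so that $\mathrm{PN}=0.65$.

Write $(p(w\mid z,x_1,y_1))_w=\sum_k\beta_k(z)b_k$. By (2), an allocation splits this vector into a causative part $\beta_2b_2+sb_3$ and a doomed part $\beta_1b_1+(\beta_3-s)b_3$. Both parts are nonnegative exactly when $-\beta_2/8\le s\le\beta_3+\beta_1/8$. Averaging over $z$ gives the sharp bounds

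$$0.525\le\mathrm{PN}\le0.7375.$$

Without the proxies, the bounds are $[0,1]$.

## 6 DISCUSSION

Identification of probabilities of causation from case–control data does not require the confounder to reduce to the potential outcome type. Under relevance and positivity, it is decided by a linear property of the observed null spaces. When that property fails, as it does in the second example, the same null spaces give sharp bounds.

Condition 3 concerns a latent variable and must be justified by subject knowledge. The necessity statement in Theorem 1 and the sharpness statement in Theorem 2 refer to the two-proxy model; further assumptions, such as Condition 5, may yield more. The conditions of Theorem 4 are sufficient, and we do not claim that they are minimal. Proposition 2 is pointwise in the distribution, so inference near a change of rank needs separate study, as does estimation with continuous proxies or misrecorded data.

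## References

A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92:1171–1176, 1997.

S. Bong, K. Lee, and F. Dominici. Differential recall bias in estimating treatment effects in observational studies. arXiv:2307.02331, 2023.

L. De Lathauwer. Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms. *SIAM Journal on Matrix Analysis and Applications*, 32:1451–1474, 2011.

R. J. Evans and V. Didelez. Recovering from selection bias using marginal structure in discrete models. In *UAI 2015 Workshop on Advances in Causal Inference*, 2015.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

Y. Hu. Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics*, 144:27–61, 2008.

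B. Koch and K. Imai. A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900, 2026.

M. Kuroki and Z. Cai. Statistical analysis of 'probabilities of causation' using co-variate information. *Scandinavian Journal of Statistics*, 38:564–577, 2011.

K. Q. Li, X. Shi, W. Miao, and E. Tchetgen Tchetgen. Doubly robust proximal causal inference under confounded outcome-dependent sampling. arXiv:2208.01237, 2022.

W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993, 2018.

J. Pearl. *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2nd edition, 2009.

R. Shingaki and M. Kuroki. Identification and estimation of joint probabilities of potential outcomes in observational studies with covariate information. In *Advances in Neural Information Processing Systems*, 34:26475–26486, 2021.

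R. Shingaki and M. Kuroki. Probabilities of potential outcome types in experimental studies: Identification and estimation based on proxy covariate information. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 37:12287–12294, 2023.

R. Shingaki, H. Yoshida, and M. Kuroki. Evaluation of "probabilities of causation" in case–control studies: Identification and estimation. In *Proceedings of the 42nd Conference on Uncertainty in Artificial Intelligence*, PMLR 337:6261–6282, 2026.

Z. Sui, H. Zhang, J. Xu, and M. Zeng. Retrospective causal attribution under case-control sampling. arXiv:2609.07721, 2026.

J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

# Supplementary Material

## A PROOFS

Throughout, $E_c$ denotes expectation given $C=c$, and $M_c$ denotes the distribution of $(Z,W)$ given $C=c$.

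### A.1 PROOF OF LEMMA 1

In a compatible model, let $h\in\mathcal K_t$. Conditions 2 and 3 give $E[h(W)\mid U,X,Z]=E[h(W)\mid U]=0$ on $\{T=t\}$. Therefore

$$E[a(Z)h(W)1\{T=t,X=x\}]=0\tag{11}$$

for every bounded $a$ and every $x$. With $c=(x,t(x))$, this is (2) for $\alpha_t=p(t\mid Z,W,c)$.

Conversely, construct a distribution as in the lemma. It satisfies $Y=T(X)$ and reproduces the case–control data, so its null spaces are the given ones. By (2), it satisfies (11). Put $U=(T,X,Z)$. Condition 2 is immediate. If $h\in\mathcal H_{(x,y)}$ and $t(x)=y$, then $h\in\mathcal K_t$, and (11) gives $E[h(W)\mid U]=0$ on $\{T=t\}$. This proves Condition 3. ∎

### A.2 PROOF OF LEMMA 2

Extend $P$ and $P'$ to their latent variables $U$ and $U'$. Let $k_u$ and $k'_{u'}$ be the conditional distributions of $W$ given these variables. The two models have the same distribution of $(X,Y,Z,W)$. Hence

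$$\nu'_t(dw):=P'(T=t,W\in dw)\le p(dw).$$

By (11), $\int h\,d\nu'_t=0$ for $h\in\mathcal K_t$. Put

$$\rho_t(x,dz)=\tfrac{\eta}{2}\,E_P\big[\kappa(U)1\{T=t,X=x,Z\in dz\}\big].$$

On the disjoint union of the two latent spaces, define a measure by the two pieces

$$\eta\,P(du,x,dz)\,\big\{k_u(dw)-\tfrac12\kappa(u)\,\nu'_{T(u)}(dw)\big\},$$

$$\big\{(1-\eta)P'(du',x,dz)+P'(du')\,\rho_{T(u')}(x,dz)\big\}\,k'_{u'}(dw).$$

By Condition 4, the expression in braces in the first piece is at least $k_u/2$. Thus both pieces are nonnegative.

Integrate out the latent states of type $t$. The first piece loses $\rho_t\otimes\nu'_t$ and the second gains the same amount. The resulting distribution of $(T,X,Z,W)$ is therefore $\eta P+(1-\eta)P'$, and the null spaces are unchanged.

Given the latent state, each piece is a product of a measure in $(x,z)$ and a measure in $w$. This gives Condition 2. The measures in $w$ annihilate each $h\in\mathcal K_t$ at almost every state of type $t$, which gives Condition 3.

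In the first piece, $p(x\mid u)$ is unchanged. In the second, every $x$ has positive probability, because Condition 4 gives $E_P[\kappa(U)1\{T=t\}p(x\mid U)]>0$. Hence overlap holds. ∎

### A.3 PROOF OF THEOREM 1

(a) Let $\alpha$ be the allocation of any compatible model. For $|a|\le1$, integrable $f$, and $h_t\in\mathcal K_t$, equation (2) gives

$$E_c[a(Z)f(W)]-E_c[a(Z)\varphi(T)]=\sum_{t\in\mathcal T_c}E_c\big[a(Z)\,\alpha_t\,\{f(W)-\varphi(t)-h_t(W)\}\big].\tag{12}$$

The absolute value of the right side is at most the sum in (3). Taking $a=1$ proves (a).

(b) Let $\nu=p(dw\mid c)$, and give $L^1(\nu)^{\mathcal T_c}$ the sum norm. The family of constants $(\varphi(t))_t$ is at distance $\delta_c(\varphi)>0$ from the linear subspace of families $(f-h_t)_t$. By the Hahn–Banach theorem, some continuous linear functional vanishes on this subspace but not at $(\varphi(t))_t$. After scaling, it is represented by functions $q_t$ with $|q_t|\le1$. Varying $f$ and each $h_t$ separately gives

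$$\sum_tq_t=0\quad\nu\text{-a.e.},\qquad \int q_th\,d\nu=0\quad(h\in\mathcal K_t),\qquad \sum_t\varphi(t)\int q_t\,d\nu\ne0.\tag{13}$$

Define

$$r(z)=p(c)\min_{t\in\mathcal T_c}E_c[\kappa(U)1\{T=t\}\mid Z=z].$$

By Condition 4, $r(Z)>0$ a.s. in cell $c$. Since $p(dw)\ge p(c)\nu(dw)$, Conditions 2 and 4 also give

$$p(t,dz,dw\mid c)\ge r(z)\,p(dz\mid c)\,\nu(dw).$$

Hence the measures

$$p'(t,dz,dw\mid c)=p(t,dz,dw\mid c)+r(z)q_t(w)\,p(dz\mid c)\,\nu(dw)$$

are nonnegative. By the first relation in (13), they sum to $M_c$. By the second, their densities with respect to $M_c$ satisfy (2). These densities therefore form an allocation.

Keep the other allocations and the distribution of $Y$ fixed. Lemma 1 yields a compatible $P'$ in which the target has changed by

$$E_c[r(Z)]\sum_t\varphi(t)\int q_t\,d\nu\ne0.$$

By Lemma 2, $(P+P')/2$ arises from a compatible model with overlap. In that model the target changes by half this amount. ∎

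### A.4 PROOF OF COROLLARY 1

By symmetry, it suffices to treat cell 11 with $\varphi=1\{t=u_2\}$. Here

$$\mathcal K_{u_1}=\mathcal H_{11}+\mathcal H_{01},\qquad \mathcal K_{u_2}=\mathcal H_{11}+\mathcal H_{00}.$$

By the triangle inequality, the infimum over $f$ in (3) is $E_{11}|1+h_{u_2}-h_{u_1}|$. Thus $\delta_{11}(\varphi)$ is the distance from $1$ to $\mathcal H_{11}+\mathcal H_{01}+\mathcal H_{00}$, and Theorem 1 gives the criterion. For (4), take $f_n=h^n_{u_1}=h^n_{01}$ and $h^n_{u_2}=-h^n_{11}-h^n_{00}$.

Now let the proxies be finite. All subspaces are closed, and $\mathcal H_{11}$ contains every function that vanishes a.s. in cell 11. Separation is therefore equivalent to the exact relation $\mathbf 1\in\mathcal H_{11}+\mathcal H_{01}+\mathcal H_{00}$.

Let $S_c$ be the row space of $M_c$. Then $\mathcal H_c=S_c^\perp$ and $L_c=\{v\in S_c:\mathbf 1^\top v=1\}$. The sum of the three null spaces is $(S_{11}\cap S_{01}\cap S_{00})^\perp$. It contains $\mathbf 1$ exactly when no vector in this intersection has coordinate sum one. This is (6). ∎

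### A.5 PROOF OF PROPOSITION 1

Write $v_u=(p(w\mid u))_w$. For a state $u$ compatible with $c=(x,y)$, write $a_{u,c}=(p(u,x,z))_z$. Then

$$p(c)M_c=\sum_u a_{u,c}v_u^\top.\tag{14}$$

The $a_{u,c}$ are linearly independent, so $S_c$ is the span of the corresponding $v_u$. Condition 3 follows. Condition 4 follows from positivity.

Let $V_j$ be the span of the $v_u$ of type $u_j$. Then $S_{11}=V_1+V_2$, $S_{01}=V_1+V_3$, and $S_{00}=V_2+V_4$. We claim that

$$S_{11}\cap S_{01}\cap S_{00}=(V_1\cap S_{00})+(V_2\cap S_{01}).\tag{15}$$

Each summand lies in the left side. Conversely, write an element of the left side as $q=q_1+q_2$ with $q_j\in V_j$. Then $q_1=q-q_2\in S_{00}$ and $q_2=q-q_1\in S_{01}$, which proves (15). Thus (6) fails exactly when one of the two summands contains a vector with coordinate sum one.

(a) Suppose that $q\in V_1\cap S_{00}$ has coordinate sum one, and fix a causative state $s$. For $c\in\{11,00\}$, write $q=\sum_u\beta_{u,c}v_u$ over the states compatible with $c$. In cell 11, use only doomed states. For small $\varepsilon>0$, set

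$$v'_s=(1-\varepsilon)v_s+\varepsilon q,\qquad a'_{s,c}=\frac{a_{s,c}}{1-\varepsilon+\varepsilon\beta_{s,c}},\qquad a'_{u,c}=a_{u,c}-\varepsilon\beta_{u,c}a'_{s,c}\quad(u\ne s).$$

Leave all other vectors unchanged. Substitution shows that (14) is preserved in cells 11 and 00, and $s$ occurs in no other cell. Every $v'_u$ has coordinate sum one, so the total mass of the $a'_{u,c}$ is still one. Positivity and linear independence persist for small $\varepsilon$.

In cell 11, the mass of $s$ is divided by $1-\varepsilon$, while the masses of the other causative states are unchanged. Hence PN changes. If instead $q\in V_2\cap S_{01}$, apply the same argument to a doomed state and the cells 11 and 01.

(b) If $m\ge d_1+d_2+d_4$, the vectors of the types $u_1,u_2,u_4$ are linearly independent for almost every choice. Then $V_1\cap S_{00}=\{0\}$.

Otherwise, choose $m+1$ of these vectors, including at least one doomed vector and at least one other. Their signed $m\times m$ minors $\gamma_u$ satisfy $\sum_u\gamma_uv_u=0$. The sum of the $\gamma_u$ over the chosen doomed states is a polynomial in the vectors. It is nonzero when one doomed vector equals a non-doomed vector and the $m$ distinct vectors form a basis. Hence it is nonzero almost everywhere. Dividing $\sum_{u\text{ doomed}}\gamma_uv_u$ by this sum gives an element of $V_1\cap S_{00}$ with coordinate sum one.

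The same argument applies to $V_2\cap S_{01}$ with $d_3$ in place of $d_4$. Together with (15), this proves (b). ∎

### A.6 PROOF OF THEOREM 2

We use the following case of the minimax theorem of Fan [1953]. Let $\Delta$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal G$ be a nonempty convex set. Let $F:\Delta\times\mathcal G\to\mathbb R$ be affine in each argument and continuous in the first. Then $\max_\Delta\inf_{\mathcal G}F=\inf_{\mathcal G}\max_\Delta F$.

Let $\Delta$ consist of the nonnegative families in $L^\infty(M_c)^{\mathcal T_c}$ that sum to one. It is convex, and it is weak-* compact by the Banach–Alaoglu theorem. Put $\mathcal G=\prod_t\mathcal G_t$ and

$$F(\alpha,g)=\sum_tE_c\big[\alpha_t\{\varphi(t)+g_t\}\big].$$

Each $g_t$ is integrable, so $F$ is weak-* continuous in $\alpha$.

If $\alpha$ satisfies (2), then $F(\alpha,g)=\sum_t\varphi(t)E_c[\alpha_t]$ for every $g$. Otherwise, scaling a function $a(Z)h(W)$ that detects the violation gives $\inf_gF=-\infty$. Allocations exist because the true model supplies one. By Lemma 1, $\max_\alpha\inf_gF$ is therefore the largest compatible value of $\theta_c(\varphi)$.

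For fixed $g$, the maximum over $\alpha$ puts all weight on a maximizing type at each $(z,w)$. Hence $\inf_g\max_\alpha F=B_c(\varphi)$. This proves that the upper endpoint is valid and attained. Replacing $\varphi$ by $-\varphi$ gives the lower endpoint, and convexity of the set of allocations gives all intermediate values.

Finally, an interior point is a mixture of the true value and an endpoint, with positive weight on the true value. By Lemma 1, the endpoint can be attained with the true distribution of $Y$. Lemma 2 then proves the last assertion. ∎

### A.7 PROOF OF THEOREM 3

All cells are separated, so (12) identifies $E_c[a(Z)1\{T=t\}]$ for every $c$, $t$, and bounded $a$. Averaging with the weights $p(x\mid y)$ identifies $p(t,dz\mid y)$.

If $p(u_1\mid y_1)>0$, then

$$p(dz\mid u_1,y_1)=p(dz\mid u_1)=p(dz),$$

because $T=u_1$ implies $Y=y_1$ and $Z$ is independent of $T$. Otherwise $p(u_4\mid y_0)>0$, and we use $p(dz\mid u_4,y_0)$ in the same way. Thus $p(dz)$, $D_0$, and $D_1$ are identifiable.

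(a) Conditions 2 and 5 imply that $Z$ is independent of $(U,W)$. Hence

$$p(y_1)D_1+\{1-p(y_1)\}D_0=0.$$

If $Z$ is not independent of $(Y,W)$, some $A,A'$ give $(D_0,D_1)\ne(0,0)$. Since $0<p(y_1)<1$, these two numbers are nonzero and have opposite signs. Equation (8) follows, and $p(t)=\sum_yp(t\mid y)p(y)$ is identifiable.

(b) Fix a bounded $a$ with $E[a(Z)]=0$, and define signed measures

$$\sigma_t(dw)=E[a(Z)1\{T=t,X=x_1,W\in dw\}].$$

Since $Z$ is independent of $(T,W)$, replacing $x_1$ by $x_0$ gives $-\sigma_t$. The cases consist of the doomed, the exposed causative, and the unexposed preventive subjects. Independence of $Z$ and $(Y,W)$ therefore gives

$$0=E[a(Z)1\{Y=y_1,W\in dw\}]=\sigma_{u_2}(dw)-\sigma_{u_3}(dw).$$

By (11), $\sigma_{u_2}$ annihilates $\mathcal H_{11}+\mathcal H_{00}$, and $\sigma_{u_3}$ annihilates $\mathcal H_{10}+\mathcal H_{01}$. Their common value thus annihilates a dense subspace of $L^1(p(dw))$. It has a bounded density with respect to $p(dw)$, so it is zero. As $a$ was arbitrary, $Z$ is independent of $(X,W)$ within each of the types $u_2$ and $u_3$.

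Modify the model in two steps. First, for subjects of these two types, keep $(U,X,W)$ and redraw $Z$ independently from $p(dz)$. This preserves the distribution of $(T,X,Z,W)$ and Conditions 2, 3, and 5.

Second, choose any positive distribution $p'(y)$ and reweight the model by $p'(Y)/p(Y)$. The case–control distributions are unchanged. The weight is a positive function of $(U,X)$, so Conditions 2 and 3 are preserved, as is overlap if it held. Given $U$, the weight is constant for the types $u_1,u_4$ and independent of $Z$ for the types $u_2,u_3$. Thus $Z$ given $U$ still has distribution $p(dz)$, and Condition 5 holds.

The new prevalence is $p'(y_1)$. Moreover,

$$p'(u_1)=p'(y_1)\,p(u_1\mid y_1),\qquad p'(u_4)=p'(y_0)\,p(u_4\mid y_0),$$

and at least one of these varies with $p'(y_1)$. ∎

### A.8 PROOF OF THEOREM 4

*Step 1: no null space contains another.* Suppose that $\mathcal H_b\subseteq\mathcal H_{b'}$ for distinct cells $b$ and $b'$. Let $e$ be the other cell with the same exposure as $b$. Choose a cell $c$ at the opposite exposure such that $b'\in\{c,e\}$. Let $t$ be the type compatible with both $c$ and $e$. Then

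$$\mathcal H_c+\mathcal H_e+\mathcal H_b=\mathcal H_c+\mathcal H_e=\mathcal K_t.$$

Since $c$ is separated, some $h^n\in\mathcal K_t$ converge to $1$ in $L^1(p(dw\mid c))$. By (11),

$$p(t\mid c)=\lim_nE_c[1\{T=t\}h^n(W)]=0.$$

This contradicts the assumption that every $p(t,x)$ is positive.

*Step 2: recovering the unlabelled distributions.* Fix a block $J$, and let $R_{c'}$ be the distribution of $(Z,W)$ given $C^*=c'$. By Condition 6,

$$R_{c'}=\sum_{c\in J}p(C=c\mid C^*=c')\,M_c.\tag{16}$$

The coefficient matrix is invertible and has unit row sums. Hence the $R_{c'}$ and the $M_c$ have the same affine hull, which is therefore known.

For a signed measure $R$ in this hull, let $\mathcal H(R)$ consist of the integrable $h$ such that $\int a(z)h(w)\,dR=0$ for every bounded $a$. This space is determined by the recorded data. If $R=\sum_c\lambda_cM_c$, then Condition 7, applied with the constants $\lambda_c/p(c)$, gives

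$$\mathcal H(R)=\bigcap_{c:\,\lambda_c\ne0}\mathcal H_c.\tag{17}$$

If two coefficients $\lambda_c$ and $\lambda_e$ are nonzero, Step 1 gives $\mathcal H(R)\subseteq\mathcal H_c\cap\mathcal H_e\subsetneq\mathcal H(M_c)$. Thus $\mathcal H(R)$ is not maximal. If $\mathcal H(M_c)\subseteq\mathcal H(R)$, then (17) and Step 1 force $\lambda_e=0$ for all $e\ne c$, so $R=M_c$. The members of the hull with maximal null space are therefore exactly the $M_c$.

*Step 3: recovering the labels.* The $M_c$, $c\in J$, are linearly independent. Indeed, a nontrivial linear relation and Condition 7 would put the constant $1$ in some $\mathcal H_c$. Hence the coefficients in (16) are determined. By (9), the label of a recovered distribution is the unique $c'$ for which its coefficient in $R_{c'}$ is largest.

Formulas (4) and (5) use only the $M_c$, so PN and PS are identifiable. If $Y^*=Y$, then $p(x,x^*\mid y)=p(x\mid x^*,y)\,p(x^*\mid y)$ is identifiable as well. This gives $p(x\mid y)$, the error rates, and all the distributions required by Condition 1. ∎

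### A.9 PROOF OF PROPOSITION 2

All cells have positive probability. The matrices $\sqrt N(\widehat M_c-M_c)$ are therefore jointly asymptotically normal with mean zero, by the central limit theorem and the delta method.

By Weyl's inequality, the singular values of $\widehat M_c$ differ from those of $M_c$ by $O_p(N^{-1/2})$. With probability tending to one, the threshold $N^{-1/4}$ thus retains exactly $\operatorname{rank}M_c$ of them. The spectral projector of a symmetric matrix onto an isolated group of eigenvalues is locally a smooth function of the matrix. Applying this to $M_c^\top M_c$ shows that, with probability tending to one, $\widehat\Pi_c$ equals a fixed smooth function of $\widehat M_c$.

It follows that $\widehat Q-Q=O_p(N^{-1/2})$. With probability tending to one, the second threshold therefore retains exactly $\operatorname{rank}Q$ eigenvalues. Inverting this isolated group of positive eigenvalues is also a smooth operation near $Q$, and its value at $Q$ is $Q^+$.

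Hence, with probability tending to one, $\widehat{\mathrm{PN}}$ equals a fixed smooth function of $(\widehat M_{11},\widehat M_{01},\widehat M_{00})$. By (10), the value of this function at the true matrices is PN. The delta method completes the proof. ∎
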